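\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title[Isospectral corners of nearly Gaussian Wigner matrices]{Two Modes and a Third Parameter: Isospectral Corners of Nearly Gaussian Wigner Matrices}
\author{Claude}
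\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Raposo showed that the height function of the corner process of a Wigner matrix fluctuates like a Gaussian Free Field whose first two Fourier modes are rescaled by two parameters. We consider complex Wigner matrices whose entries are small bounded perturbations of Gaussians, rotation invariant off the diagonal, and prove that for them this description needs no scaling limit. The joint law of all eigenvalues of all corners has finite relative entropy with respect to a GUE corner process in which only the law of the first two modes is changed. At this precision a new parameter appears. Two such matrices can be coupled so that all but finitely many corners have exactly the same spectrum if and only if they have the same diagonal law and the same fourth and sixth absolute moments off the diagonal. Otherwise their corner processes are mutually singular.
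\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
The eigenvalues of the nested corners of a Wigner matrix are known to resemble those of the GUE in several regimes. Their local limits are universal at the edge and in the bulk \cite{So,Hu}, and so are the decorrelation and the almost sure envelopes of the largest eigenvalues \cite{BCEHKa,BCEHKb}. On the global scale the height function is governed by the Gaussian Free Field \cite{Bo}. Raposo \cite{Ra} described how the law of the entries enters this last limit. It is a field $\mathfrak C_{a,b}$, obtained from the GFF by conditioning or adding noise to the first two Fourier modes. Here $a$ is the variance of the diagonal entries and $b$ is the fourth absolute moment of the other entries. Given these two modes, the rest of the field is universal.

We ask how far this picture can be improved. Does it survive if one takes no limit and observes every eigenvalue of every corner exactly? For a class of matrices covering a neighborhood of the GFF point $(a,b)=(1,2)$, we show that two modes still suffice but two parameters do not, and we find the complete list of parameters.

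\begin{definition}\label{DefModel}
A Wigner matrix is an infinite Hermitian matrix $M=(X_{i,j})_{i,j\geq1}$ whose entries with $i\leq j$ are independent and centered, have all moments finite, are identically distributed on the diagonal and identically distributed above it, and satisfy $\E X_{1,2}^2=0$ and $\E|X_{1,2}|^2=1$. We write
\[
a=\E X_{1,1}^2,\qquad b=\E|X_{1,2}|^4,\qquad c=\E|X_{1,2}|^6 .
\]
We call $M$ $\eps$-Gaussian if, in law and with independent summands,
\[
X_{1,2}=\sqrt{1-s}\,\zeta+Y,\qquad X_{1,1}=\zeta'+Y'.
\]
Here $\zeta$ is a standard complex Gaussian, $Y$ is rotation invariant with $|Y|\leq\eps$, $s=\E|Y|^2$, $\zeta'$ is a centered real Gaussian with variance in $[1-\eps,1+\eps]$, and $Y'$ is real and centered with $|Y'|\leq \eps$.
\end{definition}

\begin{example}\label{Ex}
Let $Y$ be uniform on the circle of radius $\eps$ with probability $p$, and $0$ otherwise. Then $b=2+\eps^4p(1-2p)$. Hence $\eps$-Gaussian matrices realize all $(a,b)$ near $(1,2)$, including points in each of the four regions of the diagram in \cite{Ra}. For a second example, let $|Y|^2/s$ equal $2\mp\sqrt2$ with probabilities $(2\pm\sqrt2)/4$. This variable has moments $1,2,6$. So $X_{1,2}$ is not Gaussian but has the GUE values $(b,c)=(2,6)$.
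\end{example}

Let $M_k$ be the upper left $k\times k$ corner, $\Lambda_k$ its spectrum in increasing order, and $\mathsf P_M$ the law of the whole corner process $(\Lambda_k)_{k\geq1}$. Up to centering and scaling, the first two modes of the height function are the sequences $\tr M_k$ and $\tr M_k^2$. If $x_k=(X_{i,k+1})_{i\leq k}$ denotes the column added to $M_k$, then
\begin{equation}\label{EqModes}
\tr M_{k+1}-\tr M_k=X_{k+1,k+1},\qquad \tr M_{k+1}^2-\tr M_k^2=X_{k+1,k+1}^2+2|x_k|^2 .
\end{equation}
Define $M^{[m]}$ by giving each $x_k$ with $k\geq m$ an independent uniform direction, keeping its length. By \eqref{EqModes}, $M^{[1]}$ is obtained by sampling the two modes of $M$ and then sampling a GUE matrix conditioned to have these modes. We write $\KL$ for relative entropy.

\begin{theorem}\label{Thm1}
There are absolute constants $\eps_0,C>0$ such that, for $\eps\leq\eps_0$, every $\eps$-Gaussian Wigner matrix $M$ and every $m\geq1$,
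\[
\KL\big(\mathsf P_M\,\|\,\mathsf P_{M^{[m]}}\big)\leq C\eps\, e^{-\sqrt{\log m}} .
\]
In particular, the corner process of $M$ is absolutely continuous with respect to that of the conditioned GUE matrix $M^{[1]}$.
\end{theorem}

The second mode turns out to remember the sixth moment $c$, which the field $\mathfrak C_{a,b}$ does not see. In our class it remembers nothing further.

\begin{theorem}\label{Thm2}
Let $M$ and $M'$ be Wigner matrices.
\begin{enumerate}
\item If they differ in the law of the diagonal, in $b$, or in $c$, then for every $m$ the laws of $(\Lambda_k)_{k\geq m}$ and $(\Lambda'_k)_{k\geq m}$ are mutually singular.
\item Suppose that both are $\eps_0$-Gaussian, for a small enough absolute constant $\eps_0$, and have the same diagonal law, the same $b$ and the same $c$. Then the total variation distance between these two laws tends to $0$ as $m\to\infty$. Moreover, $M$ and $M'$ can be coupled so that, almost surely,
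\[
\Lambda_k=\Lambda_k'\qquad\text{for all sufficiently large }k .
\]
\end{enumerate}
\end{theorem}

Thus $\eps_0$-Gaussian matrices with Gaussian diagonal are classified by exactly three numbers $(a,b,c)$. For small $s$ and a standard Gaussian diagonal, the second matrix of Example \ref{Ex} can be coupled with the GUE so that all large corners are isospectral. Table \ref{Tab} gives a summary.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
Observation & Parameters that it detects\\ \hline
Local limits \cite{So,Hu} & none\\ \hline
Limit of the height fluctuations \cite{Ra} & $a$, $b$\\ \hline
Exact spectra of all large corners & law of $X_{1,1}$, $b$, $c$\\ \hline
\end{tabular}
\medskip
\caption{What the corners of an $\eps_0$-Gaussian matrix remember.}\label{Tab}
\end{table}

Entries with a Gaussian component have been used in universality proofs since \cite{Jo}. Theorem \ref{Thm2} may be compared with the four moment theorem \cite{TV}, which allows far more general entries and concerns smooth functions of a few eigenvalues of one matrix. Here the test functions are arbitrary, and the observed eigenvalues account for half of the real degrees of freedom of the matrix.

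\begin{remark}
Item (2) needs some regularity. If $|X_{1,2}|^2$ is itself the two-valued variable of Example \ref{Ex}, then $(b,c)=(2,6)$, but $|x_k|^2$ is discrete and the corner process is singular to that of the GUE. We do not know whether smallness of $\eps$ or rotation invariance is needed. Our proof uses both, and it does not reach the fully conditioned cases $a=0$ or $b=1$ of \cite{Ra}.
\end{remark}

To prove Theorem \ref{Thm1} we add one column at a time and expand its density, in the eigenbasis of $M_k$, in Hermite polynomials. For an observer who knows the eigenvectors, this bounds the entropy of the $k$th step by $C/k$, which just fails to be summable. In Section \ref{SecMemory} we gain the missing factor by showing that the eigenvalues of the corners say little about the relevant functions of the eigenvectors. Theorem \ref{Thm2} then follows from a study of the two modes and a zero--one law.

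\section{Proof of Theorem \ref{Thm1}}\label{SecMain}

Throughout, $C$ is an absolute constant that may change from line to line, $\eps$ is sufficiently small, and all bounds are uniform over $\eps$-Gaussian matrices. We put $[k]=\{1,\dots,k\}$. When a degree $d$ is in use, $\lesssim$ means inequality up to a factor $C^d$.

\subsection{Adding one column}
Write $M_k=U\Lambda_kU^*$, with $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $U$ chosen uniformly among the matrices of $SU(k)$ with this property. Write $U^*x_k=Dr$, with $D$ diagonal unitary and $r\in\R_+^k$. Then
\begin{equation}\label{EqArrow}
M_{k+1}=(UD\oplus1)\begin{pmatrix}\Lambda_k&r\\ r^T&X_{k+1,k+1}\end{pmatrix}(UD\oplus1)^* .
\end{equation}
The ratio of the characteristic polynomials of $M_{k+1}$ and $M_k$ is $z-X_{k+1,k+1}-\sum_l r_l^2/(z-\lambda_l)$. So, if $\G_k=\sigma(\Lambda_1,\dots,\Lambda_k)$, then up to null sets $\G_{k+1}$ is generated by $\G_k$, $r$ and $X_{k+1,k+1}$.

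Let $\gamma$ be the standard Gaussian measure on $\C^k$. We identify measures with their densities relative to $\gamma$. Given $U$, let $L_U$ be the density of $U^*x_k$, averaged over the phases of the coordinates. This is the likelihood ratio of $r$. For a column with uniform direction it is replaced by a radial function $\bar L$, which does not depend on $U$. The chain rule for entropy gives
\begin{equation}\label{EqChain}
\KL(\mathsf P_M\|\mathsf P_{M^{[m]}})\leq\sum_{k\geq m}\mathcal E_k,\qquad \mathcal E_k:=\E\KL\big(\E[L_U\mid\G_k]\,\|\,\bar L\big),
\end{equation}
and $\mathcal E_1=0$.

We use the complex Hermite polynomials, see \cite{Ja}, defined by
\[
e^{p\cdot z+q\cdot\bar z-p\cdot q}=\sum_{\alpha,\alpha'\in\mathbb Z_{\geq0}^k}H_{\alpha\alpha'}(z)\frac{p^\alpha q^{\alpha'}}{\sqrt{\alpha!\,\alpha'!}} .
\]
They form an orthonormal basis of $L^2(\gamma)$, and $H_{\alpha\alpha'}(Dr)=D^{\alpha-\alpha'}H_{\alpha\alpha'}(r)$. The multi-indices with $|\alpha|=d$ also label the standard orthonormal basis of $\operatorname{Sym}^d\C^k$, a space of dimension $N_d=\binom{k+d-1}{d}$. We think of $\alpha$ as $d$ particles on $[k]$. Let $\Gamma(W)$ be the restriction of $W^{\otimes d}$ to this space. For unitary $W$, the matrix $H=(H_{\alpha\alpha'})_{|\alpha|=|\alpha'|=d}$ satisfies $H(Wz)=\Gamma(W)H(z)\Gamma(W)^*$.

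The variable $X_{1,2}$ has a bounded density relative to the Gaussian. By rotation invariance its only nonzero Hermite coefficients are $h_q=\E H_{qq}(X_{1,2})$, and
\[
\sum_q h_q\frac{t^q}{q!}=e^{-st}\sum_q\E|Y|^{2q}\frac{t^q}{q!^2}.
\]
Hence $h_0=1$, $h_1=0$ and $|h_q|\leq(2\eps^2)^q\leq\eps^q$. For a multi-index $S$ put $h_S=\prod_ih_{S_i}$. In degree $d$ define
\[
v=\Gamma(U)^*\operatorname{diag}(h_S)\,\Gamma(U),\qquad \ell_\alpha=v_{\alpha\alpha},\qquad \bar\ell_d=\frac1{N_d}\sum_{|S|=d}h_S=\frac1{N_d}\sum_{|\alpha|=d}\ell_\alpha .
\]
The density of $U^*x_k$ is $\sum_{|\alpha|=|\alpha'|}\overline{v_{\alpha\alpha'}}H_{\alpha\alpha'}$. Averaging over the phases, or over the unitary group by Schur's lemma, gives
\[
L_U=\sum_\alpha\ell_\alpha H_{\alpha\alpha},\qquad \bar L=\sum_\alpha\bar\ell_{|\alpha|}H_{\alpha\alpha}.
\]
The terms of degree $d\leq1$ in these two sums agree.

If $h_S\neq0$ then $|\supp S|\leq d/2$, and at most $2^d$ multi-indices of degree $d$ have a given support. Since $k^q/q!\leq e^d(k/d)^q$, we get for $2\leq d\leq k$, $0\le t\leq d$ and $I\subset[k]$ with $|I|\leq3$ that
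\begin{equation}\label{EqCount}
\sum_{\substack{|S|=d\\ \supp S\supset I}}|h_S|\lesssim\eps^d\Big(\frac kd\Big)^{d/2}k^{-|I|},\qquad N_{d-t}\lesssim\Big(\frac kd\Big)^{d-t},\qquad N_d\geq\Big(\frac kd\Big)^d .
\end{equation}
For $d>k$ we have $N_d\leq4^d$, and therefore
\begin{equation}\label{EqHigh}
N_d\bar\ell_d^{\,2}\leq\sum_{|\alpha|=|\alpha'|=d}|v_{\alpha\alpha'}|^2=\sum_{|S|=d}h_S^2\leq(2\eps)^{2d}.
\end{equation}

\begin{lemma}\label{LemKL}
For every $k\geq 1$ and every probability density $f=\sum f_\alpha H_{\alpha\alpha}$ in $L^2(\gamma)$,
\[
\KL(f\|\bar L)\leq C\sum_\alpha18^{|\alpha|}(f_\alpha-\bar\ell_{|\alpha|})^2 .
\]
\end{lemma}

\begin{proof}
With norms taken relative to $\gamma$, we have
\[
\KL(f\|\bar L)\leq\int\frac{(f-\bar L)^2}{\bar L}\,d\gamma\leq\|f-\bar L\|_4^2\,\|1/\bar L\|_2.
\]
By hypercontractivity \cite{Ja}, $\|P\|_4\leq3^d\|P\|_2$ for polynomials $P$ of degree $2d$. With Cauchy--Schwarz over $d$, this bounds $\|f-\bar L\|_4^2$ by the sum in the statement.

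Let $\bar L^+$ be the probability density built in the same way as $\bar L$ from $3Y$. Its coefficients are $9^d\bar\ell_d$, so $\bar L=T_{1/3}\bar L^+$, where $T_\rho$ is the Ornstein--Uhlenbeck operator with correlation $\rho$. By \eqref{EqCount} and \eqref{EqHigh}, $N_d\bar\ell_d^{\,2}\leq(C\eps)^{2d}$. Thus $\|\bar L^+\|_2\leq2$, and H\"older's inequality gives $\|\bar L^+\|_{1/2}\geq1/4$. Borell's inequality \cite{Bor} states that $\|T_\rho F\|_q\geq\|F\|_p$ if $F\geq0$, $q<p<1$ and $\rho^2\leq(1-p)/(1-q)$. Taking $p=1/2$ and $q=-2$ gives $\|1/\bar L\|_2\leq4$.
\end{proof}

\subsection{Concentration of the eigenvectors}
From now on $k\geq2$. Let $\eta<1/2$ be a small absolute constant, and take $\eps$ small in terms of $\eta$. Splitting off part of the Gaussian component of each entry, write $M_k=\sqrt{1-\eta}\,G+A$, with $G$ a GUE matrix independent of $A$.

Each entry of $A$ is a Gaussian of variance of order $\eta$ plus a variable bounded by $\eps$. If $Z$ is Gaussian with covariance $\tau I$ and $|Y|\leq\eps$, then minus the log-density of $Z+Y$ has Hessian
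\[
\tau^{-1}I-\tau^{-2}\operatorname{Cov}(Y\mid Z+Y)\geq(\tau^{-1}-\tau^{-2}\eps^2)I.
\]
So $A$ has a density $e^{-V}$ with $\nabla^2V\geq(C\eta)^{-1}$ in the Hilbert--Schmidt metric, where $C$ does not depend on $\eta$. Gaussian concentration and a net argument give $C_0$, also independent of $\eta$, such that
\[
\Omega_k=\big\{\|A\|\leq C_0\sqrt{\eta k},\ \|\Lambda_k\|\leq C_0\sqrt k\big\}\quad\text{satisfies}\quad\PP(\Omega_k^c)\leq e^{-k}.
\]
We write $\tE$ for expectation conditional on $\Omega_k$, and from here on $\|\cdot\|_p$ is the corresponding $L^p$ norm. Given $A$ and $\Lambda=\Lambda_k$, the law of $U$ is
\[
\pi(dU)\propto\exp\Big(\frac{\tr(AU\Lambda U^*)}{1-\eta}\Big)dU,
\]
where $dU$ is Haar measure on $SU(k)$.

There are two symmetries. The measure $\pi$ is invariant under right multiplication by diagonal matrices of $SU(k)$. Hence $\int U\,d\pi=0$, and $\tE v_{\alpha\alpha'}=0$ for $\alpha\neq\alpha'$. Under $\tE$, the law of $U$ is also invariant under left multiplication by monomial matrices of $SU(k)$. Hence $\tE|U_{ij}|^2=1/k$.

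The curvature argument in the next lemma is standard for unitary matrix models at small coupling, see \cite[Section 4.4]{AGZ} and \cite{GN}.

\begin{lemma}\label{LemConc}
Let $F$ be a smooth function of $U$, let $p\geq2$, and let $(A,\Lambda)$ obey the bounds defining $\Omega_k$.
\begin{enumerate}
\item The operator norm of a submatrix $U_{I,J}$ has $L^p(\pi)$ norm at most $C\sqrt{(p+|I|+|J|)/k}$.
\item $\big|\nabla_{A,\Lambda}\int F\,d\pi\big|^2\leq C\Var_\pi F\leq Ck^{-1}\int|\nabla F|^2d\pi$.
\item $\|F-\tE F\|_p\leq Cpk^{-1/2}\|\nabla F\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Ricci curvature of $SU(k)$ in the Hilbert--Schmidt metric is $k/2$. The Hessian of the exponent in $\pi$ has norm at most $8\|A\|\|\Lambda\|\leq8C_0^2\sqrt\eta\,k$, and we fix $\eta$ so that this is at most $k/4$. By the Bakry--\'Emery criterion \cite{BGL}, $\pi$ satisfies logarithmic Sobolev and Poincar\'e inequalities with constant $C/k$. In particular $\langle x,Uy\rangle$ is centered and sub-Gaussian with variance proxy $C/k$ for unit vectors $x,y$. A union bound over nets of total size $C^{|I|+|J|}$ gives (1).

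The derivative of $\int F\,d\pi$ in a unit direction $(\dot A,\dot\Lambda)$ is the covariance of $F$ with
\[
(1-\eta)^{-1}\tr(\dot AU\Lambda U^*+AU\dot\Lambda U^*).
\]
This function of $U$ is $C\sqrt k$-Lipschitz, so its variance is at most $C$. This gives (2).

The set $\Omega_k$ is convex in $(A,G)$. So the conditioned law of $(A,G)$ is uniformly log-concave and has Poincar\'e constant at most $C$. The map $(A,G)\mapsto(A,\Lambda)$ is Lipschitz by the Hoffman--Wielandt inequality. By (2), the variance of $\int F\,d\pi$ is therefore at most $C\tE\Var_\pi F$, and the law of total variance gives (3) for $p=2$. For general $p$ and real $F$, subtract a median, apply the case $p=2$ to $F_\pm^{p/2}$, and use H\"older's inequality.
\end{proof}

We also need a weak form of eigenvalue rigidity, see \cite{EYY} and \cite[Theorem 2.9]{BK}. If $t_j$ are the $k$-quantiles of the semicircle law, then
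\begin{equation}\label{EqRigid}
\PP\big(\max_j|\lambda_j-\sqrt k\,t_j|>k^{-1/7}\big)\leq Ck^{-2}.
\end{equation}
The constant depends only on moment bounds for the entries. It follows that $\tE(\lambda_{j+1}-\lambda_j)\leq Ck^{-1/7}$. Also, outside the event in \eqref{EqRigid}, every interval of length $2k^{1/4}$ contains at most $Ck^{3/4}$ eigenvalues.

\subsection{The Hermite coefficients}
In the next two lemmas $2\leq d\leq k$, and we put
\[
\theta=\eps^d(d/k)^{d/2},\qquad \mu_\alpha=\tE\ell_\alpha .
\]
Gradients on $SU(k)$ will be bounded by Euclidean gradients in the entries of $U$.

\begin{lemma}\label{LemEntry}
For $|\alpha|=|\alpha'|=d$ and $p\geq2$,
\[
\|v_{\alpha\alpha'}\|_p+\|\nabla v_{\alpha\alpha'}\|_p\lesssim p^d\theta,\qquad\|v_{\alpha\alpha'}-\tE v_{\alpha\alpha'}\|_p\lesssim p^{d+1}\theta k^{-1/2}.
\]
The first bound also holds in $L^p(\pi)$, for $(A,\Lambda)$ as in Lemma \ref{LemConc}.
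\end{lemma}

\begin{proof}
With $\Gamma=\Gamma(U)$ we have $v_{\alpha\alpha'}=\sum_Sh_S\overline{\Gamma_{S\alpha}}\,\Gamma_{S\alpha'}$. Put $I=\supp S$ and $J=\supp(\alpha+\alpha')$. Both $\Gamma_{S\alpha}$ and $\Gamma_{S\alpha'}$ are matrix elements of $U_{I,J}^{\otimes d}$. So their product is at most $\|U_{I,J}\|^{2d}$ in modulus. Its derivative in $U_{ij}$ is at most $Cd\|U_{I,J}\|^{2d-1}$, and vanishes unless $i\in I$ and $j\in J$. Lemma \ref{LemConc}(1) and \eqref{EqCount} now bound the $L^p(\pi)$ norms of $v_{\alpha\alpha'}$ and $\partial_{ij}v_{\alpha\alpha'}$ by $C^dp^d\theta$ and $C^dp^d\theta k^{-1/2}$. At most $2dk$ of these derivatives are nonzero. This gives the first bound, and Lemma \ref{LemConc}(3) gives the second.
\end{proof}

The means are closer to $\bar\ell_d$ than the size of these fluctuations.

\begin{lemma}\label{LemMean}
We have $\sum_{|\alpha|=d}(\mu_\alpha-\bar\ell_d)^2\lesssim\eps^{2d}k^{-21/20}$.
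\end{lemma}

\begin{proof}
\emph{Moving a particle by one site.} Let $\alpha'=\alpha-e_j+e_{j+1}$. If $\lambda_j=\lambda_{j+1}$, then $\pi$ is invariant under $SU(2)$ acting on the columns $j,j+1$. The multi-indices of degree $d$ that agree with $\alpha$ off $\{j,j+1\}$ span an irreducible representation of this group. So $\int(\ell_\alpha-\ell_{\alpha'})\,d\pi=0$ by Schur's lemma. For general $\Lambda$, move $\lambda_{j+1}$ to $\lambda_j$ and use Lemmas \ref{LemConc}(2) and \ref{LemEntry}. This gives
\begin{equation}\label{EqNeighbor}
|\mu_\alpha-\mu_{\alpha'}|\lesssim\theta k^{-1/2}\,\tE(\lambda_{j+1}-\lambda_j)\lesssim\theta k^{-1/2-1/7}.
\end{equation}

\emph{Moving a particle anywhere.} Let $w=\lfloor k^{1/20}\rfloor$. We claim that for every $\beta$ with $|\beta|=d-1$ there is $z_\beta\in\R$ such that
\begin{equation}\label{EqOneParticle}
\sum_{j=1}^k(\mu_{\beta+e_j}-z_\beta)^2\lesssim\theta^2/w .
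\end{equation}
Define the Hermitian $k\times k$ matrix
\[
R^\beta_{ii'}=\sum_{|S|=d}h_S\sqrt{S_iS_{i'}}\;\overline{\Gamma_{S-e_i,\beta}}\,\Gamma_{S-e_{i'},\beta}.
\]
The identity $\sqrt{\beta_j+1}\,\Gamma_{S,\beta+e_j}=\sum_i\sqrt{S_i}\,U_{ij}\Gamma_{S-e_i,\beta}$ shows that
\[
(U^*R^\beta U)_{jj}=(\beta_j+1)\ell_{\beta+e_j}.
\]
The matrix $R^\beta$ depends only on the columns of $U$ in $\supp\beta$. Put $t=|\{i,i'\}|$ and argue as in Lemma \ref{LemEntry}, with $2d-3$ in place of the exponent $2d-1$. We get $\|\partial_{lj}R^\beta_{ii'}\|_2\lesssim\theta k^{3/2-t}$ for $l\in\{i,i'\}$, and $\|\partial_{lj}R^\beta_{ii'}\|_2\lesssim\theta k^{1/2-t}$ for the other $l$. So the gradient in any one column has $L^2$ norm $\lesssim\theta k^{3/2-t}$.

Split $[k]$ into intervals of lengths between $w$ and $2w$. Obtain $\beta'$ from $\beta$ by moving each particle independently to a uniform site of its interval, and write $\mathbf E$ for the average over $\beta'$. Then
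\begin{equation}\label{EqSpread}
\sum_j(\mathbf E\beta'_j)^2\leq d^2/w .
\end{equation}
Let $R=\mathbf ER^{\beta'}$. The gradient of $R_{ii'}$ in column $j$ has $L^2$ norm $\lesssim\theta k^{3/2-t}\,\mathbf E\beta_j'$. By Lemma \ref{LemConc}(3),
\[
\|R_{ii'}-\tE R_{ii'}\|_2\lesssim\theta k^{1-t}w^{-1/2}.
\]
Left multiplication of $U$ by a monomial unitary matrix conjugates $R$ by that matrix. Hence $\tE R$ is a scalar matrix $z_\beta I$.

For a unit vector $q\in\R^k$ put $Q=U\operatorname{diag}(q)U^*$. We have $\|\nabla Q_{ii'}\|_2^2\leq C/k$, and so $\|Q_{ii'}-\tE Q_{ii'}\|_2\leq C/k$. Summing the $k$ diagonal and $k(k-1)$ off-diagonal covariances gives
\[
\Big|\sum_jq_j\big(\tE(U^*RU)_{jj}-z_\beta\big)\Big|=\big|\tE\tr\big((R-\tE R)(Q-\tE Q)\big)\big|\lesssim\theta w^{-1/2}.
\]
Since $q$ is arbitrary, this is \eqref{EqOneParticle} with $\mathbf E[(\beta'_j+1)\mu_{\beta'+e_j}]$ in place of $\mu_{\beta+e_j}$. The term containing $\beta'_j$ can be dropped, by \eqref{EqSpread} and $|\mu_\alpha|\lesssim\theta$. By \eqref{EqNeighbor}, replacing $\beta'$ by $\beta$ costs $\lesssim\theta^2w^2k^{-2/7}\leq\theta^2/w$ in the sum of squares. This proves \eqref{EqOneParticle}.

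\emph{Moving all particles.} Regard $\mu$ as a symmetric function on $[k]^d$, with uniform average $\mu_*$. By \eqref{EqOneParticle} and the Efron--Stein inequality its variance is $\lesssim\theta^2/(kw)$. So the multi-indices with all $\alpha_j\leq1$ contribute $\lesssim(k^d/d!)\theta^2/(kw)$ to $\sum_\alpha(\mu_\alpha-\mu_*)^2$. There are at most $kN_{d-2}\lesssim(k/d)^d/k$ other multi-indices. For each of them $|\mu_\alpha-\mu_*|\lesssim\theta w^{-1/2}$, by $d$ applications of \eqref{EqOneParticle}. The total is $\lesssim\eps^{2d}/(kw)$. Replacing $\mu_*$ by $\bar\ell_d$, which is the average of $\mu_\alpha$ over $\alpha$, can only decrease the sum.
\end{proof}

Lemmas \ref{LemEntry} and \ref{LemMean}, together with \eqref{EqHigh}, give for all $d\geq2$
\begin{equation}\label{EqMarginal}
\Delta_{k,d}:=\tE\sum_{|\alpha|=d}\big(\tE[\ell_\alpha\mid\G_k]-\bar\ell_d\big)^2\leq\tE\sum_{|\alpha|=d}(\ell_\alpha-\bar\ell_d)^2\leq\frac{(C\eps)^{2d}}k .
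\end{equation}
The first inequality discards the conditional expectation. Keeping it gives the following improvement, proved in Section \ref{SecMemory}.

\begin{proposition}\label{PropMemory}
As $n\to\infty$, uniformly for $2\leq d\leq\sqrt{\log n}$,
\[
\sum_{k=n}^{2n-1}\Delta_{k,d}\leq n^{-1/480+o(1)}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Thm1}]
The function $\bar L$ is radial, and the length has the same law under $L_U$ and $\bar L$. Hence, for every $U$,
\[
\KL(L_U\|\bar L)=\KL(L_U\|1)-\KL(\bar L\|1)\leq k\log\sum_qh_q^2\leq C\eps^2k .
\]
Split $\E[L_U\mid\G_k]$ according to whether $\Omega_k$ occurs. Convexity of entropy and Lemma \ref{LemKL} give
\[
\mathcal E_k\leq C\sum_{d\geq2}18^d\Delta_{k,d}+C\eps^2ke^{-k}.
\]
By \eqref{EqMarginal}, $\sum_{k=n}^{2n-1}\mathcal E_k\leq C\eps^2$. Using instead Proposition \ref{PropMemory} for $d\leq\sqrt{\log n}$, and \eqref{EqMarginal} only for larger $d$, we bound the same sum by $Ce^{-4\sqrt{\log n}}$. It is therefore at most the geometric mean $C\eps e^{-2\sqrt{\log n}}$. Sum over $n=2^im$ with $i\geq0$, using $2\sqrt{\log n}\geq\sqrt{\log m}+\sqrt{i\log2}$, and apply \eqref{EqChain}.
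\end{proof}

\section{Proof of Proposition \ref{PropMemory}}\label{SecMemory}

We show that the conditional expectations of the coefficients evolve in $k$, up to a small error, by a doubly stochastic matrix. This forces them to vary slowly with $\alpha$. On the other hand, their local averages in $\alpha$ are small.

In this section $n\leq k\leq2n$ and $2\leq d\leq\sqrt{\log n}$, and a superscript indicates the level when needed. We write $\preceq$ for inequality up to a deterministic factor $n^{o(1)}$, uniform in all parameters. Note that $d!$ and $(C\log n)^{Cd}$ are $\preceq1$.

Apply Lemmas \ref{LemConc}(1) and \ref{LemEntry} with $p=(\log n)^2$, note that each $r_l$ is sub-Gaussian, and take a union bound over $n^{O(d)}$ indices. We obtain an event $\mathcal A$ with $\PP(\mathcal A^c)\leq e^{-(\log n)^2/2}$ on which, at all these levels, $\Omega_k$ holds and
\begin{equation}\label{EqGood}
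|U_{ij}|\leq \frac{C\log n}{\sqrt n},\qquad r_l\preceq1,\qquad|\ell_\alpha|\preceq n^{-d'/2},\qquad|v_{\alpha\alpha'}-\tE v_{\alpha\alpha'}|\preceq n^{-(d'+1)/2}
\end{equation}
whenever $|\alpha|=|\alpha'|=d'\leq d$. Since $|v_{\alpha\alpha'}|\leq1$ always, $\mathcal A^c$ contributes less than any power of $n$ to the expectations below, even after multiplication by $n^{O(d)}$.

For $\mathbf j\in[k]^d$ and $\alpha=e_{j_1}+\dots+e_{j_d}$, put
\[
\xi^k(\mathbf j)=n^{(d+1)/2}(\ell_\alpha-\mu_\alpha),
\]
truncated at a level $n^{o(1)}$ so that it is unchanged on $\mathcal A$. Extend it by zero to $[k+1]^d$, and set
\[
g^k=\E[\xi^k\mid\G_k],\qquad\|f\|^2=n^{-d}\sum_{\mathbf j}f(\mathbf j)^2 .
\]
Then $|\xi^k|,|g^k|\preceq1$ and $|\tE[\xi^k\mid\G_k]-g^k|\preceq\PP(\Omega_k^c\mid\G_k)$. With Lemma \ref{LemMean} this gives
\begin{equation}\label{EqReduce}
\Delta_{k,d}\preceq n^{-1}\E\|g^k\|^2+n^{-21/20}.
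\end{equation}

Now let $k<2n$. Let $O$ be a real orthogonal matrix of eigenvectors of the middle matrix in \eqref{EqArrow}, whose eigenvalues are $\lambda_1'<\dots<\lambda'_{k+1}$. We take $O$ to be $\G_{k+1}$-measurable. Up to phases of the columns, $U^{k+1}=(UD\oplus1)O$. In particular $|O_{k+1,j}|=|U^{k+1}_{k+1,j}|$. The eigenvalue equation gives
\begin{equation}\label{EqCauchy}
(\lambda'_j-\lambda_l)O_{lj}=r_lO_{k+1,j}\qquad(l\leq k).
\end{equation}
Let $K$ be the doubly stochastic matrix $K_{jl}=O_{lj}^2$.

\begin{lemma}\label{LemRecursion}
We have $\E\|g^{k+1}-K^{\otimes d}g^k\|^2\preceq n^{-1/20}$.
\end{lemma}

\begin{proof}
Let $\mathcal H=\sigma(A,M_k,U,r,X_{k+1,k+1})\supset\G_{k+1}$, and put $\phi_\nu=\E[D^\nu\mid\mathcal H]$ for $\nu\in\mathbb Z^k$. Write multi-indices of degree $d$ on $[k+1]$ as $(\alpha,q)$, with $|\alpha|=d-q$. The numbers $\ell^{k+1}_\rho$ are the diagonal entries of $\Gamma(O)^*V\Gamma(O)$, where
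\[
V_{(\alpha,q),(\alpha',q')}=\mathbf 1_{q=q'}\,h_q\,D^{\alpha'-\alpha}v_{\alpha\alpha'} .
\]
Separating the diagonal of $\E[V\mid\mathcal H]$, we get
\begin{equation}\label{EqStep}
\E[\ell_\rho^{k+1}\mid\mathcal H]=\sum_{\alpha,q}\Gamma(O)_{(\alpha,q),\rho}^2\,h_q\ell_\alpha+\delta_\rho,\qquad\sum_\rho\delta_\rho^2\leq\sum_{\substack{\alpha\neq\alpha'\\|\alpha|=|\alpha'|\leq d}}|\phi_{\alpha'-\alpha}|^2|v_{\alpha\alpha'}|^2 .
\end{equation}
Call a family indexed by $\rho$ negligible if its sum of squares is $\preceq n^{-21/20}$ outside an event of probability $\preceq n^{-1/20}$. A family whose terms are $\preceq n^{-d/2-1}$ on $\mathcal A$ is negligible.

\emph{Step 1: $\delta$ is negligible.} Let $\nu$ have sum zero and $\sum_l|\nu_l|=2t$, with $1\leq t\leq d$. There are at most $k^{2t}$ such $\nu$. In degree $d'$ there are $N_{d'-t}$ pairs with $\alpha'-\alpha=\nu$. So on $\mathcal A$, the coefficient of $|\phi_\nu|^2$ in \eqref{EqStep} is $\preceq n^{-t-1}$.

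The function $\phi_\nu L_U$ is a Fourier coefficient, in the phases, of the density of $U^*x_k$. Parseval's identity, with the sum now running over all degrees, and then Lemma \ref{LemEntry}, \eqref{EqCount} and \eqref{EqHigh} give
\[
\tE\big[|\phi_\nu|^2L_U(r)\big]=\sum_{\alpha'-\alpha=\nu}\tE|v_{\alpha\alpha'}|^2\leq\frac1k\sum_{d'=t}^k(C\eps)^{2d'}\Big(\frac{d'}k\Big)^t+e^{-k}\preceq n^{-t-1}.
\]
In the last step we used $(d')^t\leq t!\,e^{d'}$. Thus $\E[\mathbf 1_{\mathcal A}L_U(r)\sum_\rho\delta_\rho^2]\preceq n^{-2}$. Since $L_U$ is the likelihood ratio of $r$, we have $\PP(L_U(r)<n^{-1/4})\leq n^{-1/4}$. By Markov's inequality, $\sum_\rho\delta_\rho^2\leq n^{-3/2}$ outside an event of probability $\preceq n^{-1/4}$.

\emph{Step 2: the new coordinate and the means.} Let $J=\supp\rho$. Choosing $q$ of the $d$ tensor factors to project on $e_{k+1}$, we see that on $\mathcal A$
\[
\sum_\alpha\Gamma(O)^2_{(\alpha,q),\rho}\leq\binom dq\|O_{k+1,J}\|^{2q}\preceq n^{-q}.
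\]
By \eqref{EqGood} and $h_1=0$, the terms with $q\geq1$ in \eqref{EqStep} sum to $\preceq n^{-d/2-1}$. The weights with $q=0$ sum to $1$ up to an error $\preceq n^{-1}$.

By \eqref{EqCount} with $I=\emptyset$ and $I=\{k+1\}$, and since $N_d^{k+1}/N_d^k=1+d/k$, we have $|\bar\ell_d^{\,k}|\preceq n^{-d/2}$ and $|\bar\ell_d^{\,k+1}-\bar\ell_d^{\,k}|\preceq n^{-d/2-1}$. The squared entries of $\Gamma(O)$ form a doubly stochastic matrix, which is a contraction of $\ell^2$. So Lemma \ref{LemMean} lets us replace $\bar\ell_d$ by $\mu$ at both levels. Up to a negligible family,
\begin{equation}\label{EqStep2}
\E[\ell_\rho^{k+1}\mid\mathcal H]-\mu^{k+1}_\rho=\sum_{\alpha}\Gamma(O)^2_{(\alpha,0),\rho}(\ell_\alpha-\mu_\alpha).
\end{equation}

\emph{Step 3: the particles move independently.} Let $\rho=\sum_ie_{j_i}$ with distinct $j_i$. This excludes a proportion at most $d^2/n$ of all $\mathbf j$. On $\mathcal A$, the right side of \eqref{EqStep2} multiplied by $n^{(d+1)/2}$ equals
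\[
\sum_{\sigma\in\mathfrak S_d}\ \sum_{\mathbf l\in[k]^d}\xi^k(\mathbf l)\prod_{i=1}^dO_{l_ij_i}O_{l_ij_{\sigma(i)}} .
\]
The identity permutation gives $K^{\otimes d}\xi^k(\mathbf j)$. The others contribute $\preceq\max_{i\neq i'}\tau(j_i,j_{i'})$, where $\tau(j,j')=\sum_{l\leq k}|O_{lj}O_{lj'}|\leq1$.

Fix $l\leq k$. Outside the event \eqref{EqRigid} at level $k+1$, at most $Cn^{3/4}$ indices $j$ satisfy $|\lambda'_j-\lambda_l|\leq n^{1/4}$. They contribute at most $Cn^{3/8}$ to $\sum_j|O_{lj}|$. By \eqref{EqCauchy}, the other indices contribute at most $r_ln^{-1/4}\sqrt{k+1}\preceq n^{1/4}$. Hence
\[
n^{-2}\sum_{j,j'}\tau(j,j')=n^{-2}\sum_{l\leq k}\Big(\sum_j|O_{lj}|\Big)^2\preceq n^{-1/4}.
\]
We combine Steps 1--3, and use $|\xi^k|,|\xi^{k+1}|\preceq1$ on the exceptional events and indices. This gives
\begin{equation}\label{EqStep3}
\E\big\|\E[\xi^{k+1}\mid\mathcal H]-K^{\otimes d}\xi^k\big\|^2\preceq n^{-1/20}.
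\end{equation}

\emph{Step 4: the new level says little about $\xi^k$.} Fix $\mathbf j$, and let $Z=\xi^k(\mathbf j)-g^k(\mathbf j)$. Let $\chi$ be the sign of $\E[Z\mid\G_{k+1}]$, viewed as a function of $\Lambda_1,\dots,\Lambda_k$, $r$ and $X_{k+1,k+1}$. Integrating in $r$, we have $\E[Z\int\chi\bar L\,d\gamma]=0$. So by \eqref{EqMarginal}
\[
\E\big|\E[Z\mid\G_{k+1}]\big|=\E\Big[Z\int\chi\,(L_U-\bar L)\,d\gamma\Big]\preceq\E\int|L_U-\bar L|\,d\gamma\leq Cn^{-1/2}.
\]
Since $|Z|\preceq1$, it follows that $\E\|\E[\xi^k\mid\G_{k+1}]-g^k\|^2\preceq n^{-1/2}$. The matrix $K^{\otimes d}$ is a $\G_{k+1}$-measurable contraction, so conditioning \eqref{EqStep3} on $\G_{k+1}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropMemory}]
Let $u=\lfloor n^{1/480}\rfloor$. Split $[k]$ into intervals of lengths between $u$ and $2u$, and let $\Pi$ be the operator that averages over each interval. Call an interval $B$ good if
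\[
\min_{l\in B}r_l\geq\frac1u,\qquad\lambda'_{\max B+1}-\lambda'_{\min B}\leq\frac{u^2}{\sqrt n},\qquad\sum_{j\in B}O_{k+1,j}^2\geq\frac{|B|}{2(k+1)} .
\]
The expected proportion of bad intervals is at most $C/u$, for the following reasons. Each coordinate of $U^*x_k$ has a Gaussian component of variance $1-s$, so $\PP(r_l<1/u)\leq Cu^{-2}$. On $\Omega_{k+1}$ the differences in the second condition sum to at most $C\sqrt n$, so that condition fails for at most $Cn/u^2$ intervals. Given $\Omega_{k+1}$, the sum in the third condition has mean $|B|/(k+1)$, and it has variance at most $Cu/n^2$ by Lemma \ref{LemConc}(3).

A good interval $B$ contains an index $j$ with $O_{k+1,j}^2\geq1/(Cn)$. By interlacing and \eqref{EqCauchy}, $K_{jl}\geq u^{-6}/C$ for all $l\in B$. Therefore, for $f\in\R^k$ extended by zero,
\[
|f|^2-|Kf|^2=\frac12\sum_{j,l,l'}K_{jl}K_{jl'}(f_l-f_{l'})^2\geq\frac1{Cu^{11}}\sum_{B\text{ good}}\ \sum_{l\in B}\big(f_l-(\Pi f)_l\big)^2 .
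\]
Apply this to $g^k$ in its first variable. Letting $K$ act also on the other variables only decreases the norm. Since $g^k$ is symmetric, $\|g^k-\Pi^{\otimes d}g^k\|\leq d\|g^k-(\Pi\otimes I)g^k\|$. Using $|g^k|\preceq1$ on the bad intervals, we obtain
\begin{equation}\label{EqRough}
\E\|g^k-\Pi^{\otimes d}g^k\|^2\preceq u^{11}\big(\E\|g^k\|^2-\E\|K^{\otimes d}g^k\|^2\big)+u^{-1}.
\end{equation}

The averaged part is small too. Each value of $\Pi^{\otimes d}\ell$ has the form $\mathbf E\ell_{\alpha'}$, where each particle of $\alpha'$ is uniform in an interval. By Lemma \ref{LemEntry}, its gradient in column $j$ has $L^2$ norm $\lesssim\theta\,\mathbf E\alpha_j'$. As in \eqref{EqSpread}, $\sum_j(\mathbf E\alpha'_j)^2\leq d^2/u$. So Lemma \ref{LemConc}(3) bounds its variance by $C^d\theta^2/(ku)$. Hence
\begin{equation}\label{EqSmooth}
\E\|\Pi^{\otimes d}g^k\|^2\leq\E\|\Pi^{\otimes d}\xi^k\|^2\preceq u^{-1}.
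\end{equation}

By Lemma \ref{LemRecursion}, $\big|\E\|K^{\otimes d}g^k\|^2-\E\|g^{k+1}\|^2\big|\preceq n^{-1/40}$. So the differences in \eqref{EqRough} telescope up to this error. Adding \eqref{EqSmooth} gives
\[
\sum_{k=n}^{2n-1}\E\|g^k\|^2\preceq u^{11}\big(1+n^{1-1/40}\big)+\frac nu\preceq n^{1-1/480}.
\]
The proposition follows from \eqref{EqReduce}.
\end{proof}

\section{Proof of Theorem \ref{Thm2}}

\begin{proof}[Proof of Theorem \ref{Thm2}, item (1)]
By \eqref{EqModes}, the sequence $(\Lambda_k)_{k\geq m}$ determines $X_{k+1,k+1}$ and $Z_k=|x_k|^2-k$ for $k\geq m$. The empirical measure of the former converges almost surely to the diagonal law. The $Z_k$ are independent, and each is a sum of $k$ independent copies of $|X_{1,2}|^2-1$. So
\[
\E Z_k^2=k(b-1),\qquad\E Z_k^3=k(c-3b+2),\qquad\E Z_k^6=O(k^3).
\]
Since $\sum_k1/(k\log^2k)<\infty$, Kolmogorov's criterion shows that almost surely
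\[
\frac1n\sum_{k=m}^n\frac{Z_k^2}k\to b-1,\qquad\frac1{\log n}\sum_{k=m}^n\frac{Z_k^3}{k^2}\to c-3b+2 .
\]
One sample of $(\Lambda_k)_{k\geq m}$ thus determines the diagonal law, $b$ and $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}, item (2)]
We first compare the two conditioned GUE matrices. The polynomial $H_{qq}$ has degree $q$ in $|z|^2$, so $h_q=h'_q$ for $q\leq3$. Hence $h_S\neq h'_S$ requires that some $S_i\geq4$ and that no $S_i$ equals $1$. This forces $|\supp S|\leq d/2-1$. For $d\leq k$, the count leading to \eqref{EqCount} now gives
\[
\sum_{|S|=d}|h_S-h_S'|\lesssim\eps_0^d\Big(\frac kd\Big)^{d/2}k^{-1},\qquad\text{so}\qquad N_d(\bar\ell_d-\bar\ell_d')^2\leq\frac{(C\eps_0)^{2d}}{k^2}.
\]
By \eqref{EqHigh} the last bound also holds for $d>k$. By Lemma \ref{LemKL}, the laws of the column $x_k$ in $M^{[1]}$ and in $M'^{[1]}$ have relative entropy at most $C\eps_0/k^2$. The columns are independent and the diagonal laws agree, so $\KL(\mathsf P_{M^{[1]}}\|\mathsf P_{M'^{[1]}})\leq C\eps_0$. Theorem \ref{Thm1} and three applications of Pinsker's inequality yield
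\begin{equation}\label{EqTV}
\sup_E|\mathsf P_M(E)-\mathsf P_{M'}(E)|\leq C\sqrt{\eps_0}<1 .
\end{equation}

Let $E$ belong to the tail $\sigma$-field $\bigcap_m\sigma(\Lambda_k:k\geq m)$. It is unchanged when $M$ is conjugated by a finite permutation. The law of $M$ is also unchanged, because $X_{1,2}$ and $\overline{X_{1,2}}$ have the same law. We follow the Hewitt--Savage argument. Approximate $E$ by an event depending on $M_m$, and exchange the indices $1,\dots,m$ with $m+1,\dots,2m$. This gives two independent approximations of $E$, so $\mathsf P_M(E)\in\{0,1\}$. The same holds for $M'$, and \eqref{EqTV} forces $\mathsf P_M(E)=\mathsf P_{M'}(E)$.

Goldstein's theorem \cite{Go} states that, for two random sequences in a Polish space, three conditions are equivalent: their laws agree on the tail $\sigma$-field; the total variation distance between their laws from time $m$ on tends to $0$; they admit a coupling in which they eventually coincide almost surely. We have checked the first condition, and the other two are the claims of item (2).
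\end{proof}

\end{document}
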